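Claude

*Autonomous unpublished manuscript*

# AN EXPONENTIAL LOWER BOUND, AND A SHORTCUT, FOR FEASIBLE RANK-ONE STEPS IN LINEAR PROGRAMMING

**ABSTRACT**

In the method of Sturm and Zhang, a primal-dual pair is determined by its scaling vector $d=\sqrt{x/s}$, and a step changes one component of $d$ while keeping the pair feasible. We ask how many such steps are needed when indices and step sizes are chosen in the best possible way. For $n=44k$, $k\ge2$, we construct a linear program in $n$ variables, with input length $L$ exponential in $n$, and a point on its central path from which at least $2^{n/44}/20=\Omega(L/\log L)$ steps are needed to bring the duality gap down to 1. No neighborhood of the central path and no descent condition is assumed. In contrast, from every point on the central path of every linear program, and for every $\epsilon>0$, there are $O(n^2\log n)$ steps which, followed by one multiplication of $d$ by a scalar, reduce the gap to at most $\epsilon$. These steps may touch the boundary, and we prove only their existence.

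**Key words:** linear programming, interior point method, rank-one update, lower bound.

## 1. Introduction

Karmarkar [9] observed that the work in an interior point method can be reduced by changing only a few components of the scaling vector at a time. Vaidya [14] and Gonzaga [6] used this device to solve linear programs in $O(n^3L)$ operations, where $n$ is the number of variables and $L$ the input length. Mizuno [11] obtained the same complexity with at most one rank-one update per iteration, and Bosch [5] allowed any fixed number of updates. These methods work with approximate scalings. Sturm and Zhang [13] made the exact scaling $d=\sqrt{x/s}$ the iterate itself. Their algorithm changes one component of $d$ per step, keeps the associated pair feasible, and needs $O(n^{1.5}L)$ steps.

Such a step costs about as much as a simplex pivot. For pivots, it is customary to separate the quality of a selection rule from the length of a shortest path. Kalai and Kleitman [8] showed that the graph of a polyhedron has quasi-polynomial diameter, whatever the data. Natura [12] recently proved a strongly polynomial bound for steps along circuits. The corresponding question for rank-one steps does not seem to have been asked: *how many are needed if every index and every step size is chosen with full knowledge of the problem?*

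Allamigeon, Benchimol, Gaubert and Joswig [1] proved that log-barrier methods can need exponentially many iterations. Results for general self-concordant barriers are due to Allamigeon, Gaubert and Vandame [3] and Zong, Lee and Yue [17]. As is made explicit in [2], bounds of this kind count the straight pieces of a trajectory that is confined to a neighborhood of the central path. Without the neighborhood, one straight piece suffices. These bounds therefore do not answer our question, and indeed the algorithm of [13] imposes no neighborhood.

We show that exponentially many rank-one steps can be necessary, wherever the feasible iterates are allowed to go. On a family with $n=44k$ and $L=\Theta(k2^k)$, at least $2^k/20$ steps are needed to go from a certain central pair to a gap of 1. Hence no choice of index rule, line search or potential function can replace the factor $L$ in the step count of [13] by $L^{1-\delta}$ with $\delta>0$, even at the price of a higher power of $n$. An exponential bound persists if a fixed number of components of $d$ may change arbitrarily in a step, and all others by a bounded factor.

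Our second result shows that one further operation removes the obstacle. From a central pair, $O(n^2\log n)$ rank-one steps suffice to bring the primal objective arbitrarily close to the optimal value. A single multiplication of $d$ by a scalar, which leaves the projection matrices unchanged, then makes the whole gap arbitrarily small. Like the diameter bounds above, this is an existence statement. Its intermediate pairs are feasible but need not be interior.

We borrow several ideas. Our hard program is built by repeated folding, as in the polyhedral approximations of Ben-Tal and Nemirovski [4] and the reflection relations of Kaibel and Pashkovich [7]. The example in [1] doubles the number of breakpoints in a related way. We approximate $\xi\log\xi$ over exponentially many scales; for other approximations of the exponential cone, see [15]. The pieces are joined by a variant of the self-dual embedding of Ye, Todd and Mizuno [16]. Expanding the products $x_is_i$ along a segment, as we do in Lemma 2.1, is also the starting point of the analysis in [2].

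Section 2 defines the steps under consideration. The hard programs are constructed in Section 3 and analyzed in Section 4. Section 5 establishes the short walk, and Section 6 lists what remains open.

## 2. Problem and preliminaries

Consider the pair

$$(P)\quad \min\{c^{\mathrm T}x \mid Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^{\mathrm T}y\mid A^{\mathrm T}y+s=c,\ s\ge0\}.$$

Throughout, $A$ is an $m\times n$ matrix of rank $m$, $n\geq 2$, and both problems have interior solutions. Products, quotients and square roots of vectors are taken componentwise. We write $e$ for the all-one vector and $e_j$ for the $j$-th unit vector.

A *feasible pair* $(x,s)$ consists of a primal feasible solution and a dual feasible slack. Its *gap* $x^{\mathrm T}s=c^{\mathrm T}x-b^{\mathrm T}y$ is an affine function of the pair. Any two pairs that satisfy the equality constraints obey

$$(x-x')^{\mathrm T}(s-s')=0. \tag{1}$$

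We use two known facts.

- For each vector $\nu>0$, exactly one feasible pair $Z(\nu)$ satisfies $xs=\nu$, and $Z$ is continuous; see [10]. The pair is *central* if $\nu$ is a multiple of $e$.
- For each $d>0$, exactly one pair $(x_d,s_d)$ satisfies the equality constraints and $x_d=d^2s_d$; see [13, Section 2]. It is feasible if and only if $v_d:=ds_d$ is nonnegative. In that case we call $d$ *feasible*.

A *rank-one step* replaces a feasible $d$ by a feasible vector that differs from it in one component. A *rescaling* replaces it by a feasible scalar multiple. Feasibility is the only difficulty, since without it any vector could be reached in $n$ steps.

Our lower bound covers a wider class. Let $q\ge1$ be an integer and let $\rho\ge1$. Two feasible pairs $(x,s)$ and $(x',s')$ form a *$(q,\rho)$-step* if

$$x_is_i'\le\rho^2x_i's_i\quad\text{and}\quad x_i's_i\le\rho^2x_is_i' \tag{2}$$

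for all but at most $q$ indices $i$. For interior pairs, (2) means that $1/\rho\le d_i'/d_i\le\rho$. A rank-one step is a $(1,1)$-step. A feasible primal-dual method makes $(q,\rho)$-steps if it maintains an approximation within a factor $\sqrt\rho$ of $d$ and changes at most $q$ components of that approximation per iteration.

**Lemma 2.1.** *Let two feasible pairs satisfy (2) for all $i\in J$, and let $(x(t),s(t))=(1-t)(x,s)+t(x',s')$ for $0\le t\le1$. Then any two pairs on this segment satisfy (2) for $i\in J$, and*

$$\sum_{i\in J}x_i(t)s_i(t)\le\rho\left(\sqrt{x^{\mathrm T}s}+t\sqrt{x'^{\mathrm T}s'}\right)^2 .$$

**Proof:**

The expansions of $x_i(t)s_i(t')$ and $x_i(t')s_i(t)$ have nonnegative terms. They differ only in that the coefficients of $x_is_i'$ and $x_i's_i$ are interchanged. This gives the first claim. By (2), both $x_is_i'$ and $x_i's_i$ are at most $\rho\sqrt{x_is_i}\sqrt{x_i's_i'}$. The second claim follows by expanding $x_i(t)s_i(t)$ and applying the Cauchy–Schwarz inequality. □

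If a step reduces the gap by a large factor, the lemma shows that near the end of the step the indices in $J$ carry a negligible share of the gap. The part of the problem formed by these indices is then solved almost optimally along a line segment. We shall construct programs in which this cannot happen.

## 3. A family of hard linear programs

Fix $k\ge2$ and let $N:=2^k$. We define polyhedral cones $\mathcal C_M\subseteq\Re^4_+$ for $M=1,2,4,\ldots,N$, starting from $\mathcal C_1:=\Re^4_+$. A nonnegative vector $(\alpha,\beta,f,g)$ belongs to $\mathcal C_{2M}$ if there is $(\alpha',\beta',f',g')\in\mathcal C_M$ such that, with $B:=N^M\beta'$,

$$\alpha\le B,\qquad \beta\le B,\qquad \alpha'+B\le\alpha+\beta, \tag{3}$$

$$f\ge f'+M(\alpha-\alpha'),\qquad g\ge f'+M(\beta-\alpha'), \tag{4}$$

$$f\ge M\alpha+N^Mg'-2M(\beta-\alpha'),\qquad g\ge M\beta+N^Mg'-2M(\alpha-\alpha'). \tag{5}$$

Notice that (3) implies $\alpha'\le\min\{\alpha,\beta\}$. Each cone is invariant under the mirror map $(\alpha,\beta,f,g)\mapsto(\beta,\alpha,g,f)$.

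**Lemma 3.1.** *Let $i,j\ge0$ be integers with $i+j=M-1$.*

*(a) The cone $\mathcal C_M$ contains $(0,1,0,M)$, $(1,0,M,0)$ and $(N^i,N^j,iN^i,jN^j)$.*

*(b) Every point of $\mathcal C_M$ satisfies $f\ge i\alpha-N^{i-j}\beta$ and $g\ge i\beta-N^{i-j}\alpha$.*

**Proof:**

Both claims are clear for $M=1$. Suppose that they hold for some $M\le N/2$.

(a) Let $(\alpha',\beta',f',g')$ be either $(N^i,N^j,iN^i,jN^j)$ or $(0,1,0,M)$. In the latter case put $i=0$ and $j=M$. In both cases $f'=i\alpha'$, $g'=j\beta'$, $0\le i,j\le M$ and $3\alpha'\le B$. Consider

$$(\alpha,\beta,f,g)=(\alpha',\,B,\,i\alpha',\,(M+j)B).$$

This point satisfies (3). The first inequality in (4) and the second in (5) hold with equality. The second inequality in (4) holds because $i\le M$. In the first inequality of (5), the right-hand side is at most $M(3\alpha'-B)\le0$. Hence the point lies in $\mathcal C_{2M}$. Up to positive multiples, these points and their mirror images are all those required for $2M$.

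(b) Let $0\le i<M$ and put $\omega:=N^{2i+1-2M}\le1$. The induction hypothesis gives

$$f'\ge i\alpha'-\omega B,\qquad N^Mg'\ge iB-N^{2i+1}\alpha'.$$

From (4) and $B\le\beta+(\alpha-\alpha')$ we obtain

$$f\ge i\alpha'-\omega\beta+(M-\omega)(\alpha-\alpha')\ge i\alpha-\omega\beta .$$

From (5), $B\ge\alpha$ and $2M\le N$ we obtain

$$f\ge(M+i)\alpha-N^{2i+1}\alpha'-2M(\beta-\alpha')\ge(M+i)\alpha-N^{2i+1}\beta .$$

These are the required bounds on $f$ in $\mathcal C_{2M}$ for the indices $i$ and $M+i$. The bounds on $g$ follow by mirror symmetry. □

For $\xi,\tau\ge0$, let $\psi(\xi,\tau)$ be the least $f$ such that $(\xi,N^{N-1}\tau,f,g)\in\mathcal C_N$ for some $g$. This last variable $g$ is bounded only from below, so we delete it together with its two inequalities. Writing out the $k$ levels of the recursion gives

$$\psi(\xi,\tau)=\min\{u^{\mathrm T}z\mid Gz\ge\xi p-\tau r,\ z\ge0\}. \tag{6}$$

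Here $G$ is an integer matrix with $7k-2$ rows and $4k+1$ columns, $p$ and $r$ are integer vectors, and $u$ is the unit vector that selects $f$. Let

$$\ell(\xi):=\frac{\log\xi}{2\log N}.$$

**Lemma 3.2.** *We have $\psi(0,1)=0$ and $\psi(1,0)\le N$. If $1\le\xi\le N^{2N-2}$ and $1\le\tau\le3$, then*

$$(\ell(\xi)-4)\,\xi\le\psi(\xi,\tau)\le(\ell(\xi)+1)\,\xi .$$

**Proof:**

The first two claims follow from Lemma 3.1(a). Part (b) gives $\psi(\xi,\tau)\ge i\xi-N^{2i}\tau$ for $i=0,\ldots,N-1$, and $i=\lfloor\ell(\xi)\rfloor$ yields the lower bound. Taking nonnegative combinations of $(N^i,N^j,iN^i,jN^j)$ and $(0,1,0,N)$, we see that $\psi(\xi,\tau)\le i\xi$ whenever $\xi\le N^{2i}\tau$. The choice $i=\lceil\ell(\xi)\rceil$ yields the upper bound. □

We now join $q+1$ copies of (6), so that every $(q,\rho)$-step leaves one copy without an exceptional index. Let $K:=3(q+1)N$. The variables are

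$$\zeta=(z_0,\pi_0,\ldots,z_q,\pi_q,\sigma,\xi)\ge0,$$

and $\tau$ abbreviates $1+\sigma$. The constraints, listed in the order of the variables, are

$$\tau u-G^{\mathrm T}\pi_j\ge0,\qquad Gz_j-\xi p+\tau r\ge0\qquad (j=0,\ldots,q), \tag{7}$$

$$K\xi-\sum_{j}(u^{\mathrm T}z_j+r^{\mathrm T}\pi_j)\ge0, \tag{8}$$

$$K-K\sigma+\sum_jp^{\mathrm T}\pi_j\ge0. \tag{9}$$

They have the form $H\zeta+h\ge0$, where $H$ is skew-symmetric and $h=(u,r,\ldots,u,r,0,K)$. Let $LP(k,q)$ be the problem of minimizing $h^{\mathrm T}\zeta$ over this set. In standard form,

$$A=[\,H\ \ -I\,],\qquad b=-h,\qquad c=(h,0),\qquad n=2(q+1)(11k-1)+4 .$$

By skew-symmetry, its feasible pairs are

$$x=(\zeta,\ H\zeta+h),\qquad s=(H\hat\zeta+h,\ \hat\zeta), \tag{10}$$

where $\zeta$ and $\hat\zeta$ are any two nonnegative solutions of (7)–(9). The gap is $h^{\mathrm T}\zeta+h^{\mathrm T}\hat\zeta$.

For $q=1$ we have $n=44k$. Level $M$ of the recursion contributes a bounded number of nonzero coefficients, the longest of which has $\Theta(kM)$ bits. Hence $LP(k,1)$ has input length $L=\Theta(kN)$.

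**Lemma 3.3.** *The problem $LP(k,q)$ and its dual have interior solutions. Every nonnegative solution of (7)–(9) satisfies*

$$1\le\tau\le3\qquad\text{and}\qquad K\xi\le h^{\mathrm T}\zeta\le2K\xi .$$

**Proof:**

By (7), $\pi_j/\tau$ is feasible for the dual of (6). Weak duality gives

$$\pi_j^{\mathrm T}(\xi'p-\tau'r)\le\tau\,\psi(\xi',\tau')\quad\text{for all }\xi',\tau'\ge0. \tag{11}$$

In particular, $r^{\mathrm T}\pi_j\ge0$ and $p^{\mathrm T}\pi_j\le N\tau$. The sum in (8) therefore lies between $0$ and $K\xi$, which proves the bounds on $h^{\mathrm T}\zeta$. From (9) we get $\tau-1\le1+\tau/3$, that is, $\tau\le3$.

By (10), it remains to find $\zeta>0$ satisfying (7)–(9) strictly. We take $\sigma=1/2$ and make all copies equal.

Given $\alpha,\beta>0$, the inequalities (3) can be satisfied strictly with $\alpha',\beta'>0$. Do this from the top level down, and then choose the variables $f$ and $g$ sufficiently large from the bottom level up. This gives $z^\circ>0$ with $Gz^\circ>p-\tau r$. Let $z^*$ attain $\psi(1,0)$. For every $\xi\ge1$, the vector $z=z^\circ+(\xi-1)z^*$ satisfies $Gz>\xi p-\tau r$ and $u^{\mathrm T}z\le u^{\mathrm T}z^\circ+N\xi$.

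Next, $z\ge0$, $Gz\ge0$ and $u^{\mathrm T}z\le0$ together imply $z=0$. Indeed, if $\alpha=\beta=f=0$, then (3) and the first inequalities of (4) and (5) force all four variables of the next level to vanish. By Ville's theorem of the alternative, $\kappa u-G^{\mathrm T}\pi>0$ for some $\kappa\ge0$ and $\pi\ge0$. After a perturbation we may assume $\pi>0$. Scaling $(\kappa,\pi)$ down makes $\tau u-G^{\mathrm T}\pi>0$ and makes (9) strict. Finally, (8) is strict for large $\xi$, because $K>(q+1)N$. □

## 4. Lower bound analysis

We show that no step makes much progress while the gap is between $1$ and $N^{2N-2}$. Let

$$\lambda:=\frac1{\rho(q+1)N^{12}} .$$

**Lemma 4.1.** *If a $(q,\rho)$-step in $LP(k,q)$ joins pairs with gaps $\gamma_0$ and $\gamma_1$, where $1\le\gamma_0\le\gamma_1\le N^{2N-2}$, then $\gamma_0>\lambda^2\gamma_1$.*

**Proof:**

Suppose not. The gap is affine, so by Lemma 2.1 we may shorten the step until $\gamma_0=\lambda^2\gamma_1$. Parametrize it as in (10) by $\zeta(t)$ and $\hat\zeta(t)$, with gap $\gamma_0$ at $t=0$ and gap $\gamma_1$ at $t=1$.

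Interchanging $\zeta$ and $\hat\zeta$ interchanges $x$ and $s$, up to a permutation of the indices. This preserves gaps and $(q,\rho)$-steps. We may therefore assume that $a:=\xi(1)\ge\hat\xi(1)$. Lemma 3.3 gives

$$Ka\le\gamma_1\le4Ka,\qquad \xi(0)\le\gamma_0/K\le4\lambda^2a .$$

Since $\lambda a\ge\gamma_0/(4K\lambda)$ and $4K\lambda<1$, it follows that

$$1\le\lambda a\le\xi(\lambda)\le(1+4\lambda)\lambda a\le N^{-12}a,\qquad a\le N^{2N-2}. \tag{12}$$

Let $J_j$ be the set of indices of the components $z_j$ and $Gz_j-\xi p+\tau r$ of $x$. The sets $J_0,\ldots,J_q$ are disjoint, so (2) holds throughout one of them, say $J_j$. Put $f(t):=u^{\mathrm T}z_j(t)$. By (6) and (7), $f\ge\psi(\xi,\tau)$ along the segment. Applying (11) to $\hat\zeta$, we have for every $t$

$$\begin{aligned}\sum_{i\in J_j}x_is_i&=z_j^{\mathrm T}(\hat\tau u-G^{\mathrm T}\hat\pi_j)+\hat\pi_j^{\mathrm T}(Gz_j-\xi p+\tau r)\\&=\hat\tau f-\hat\pi_j^{\mathrm T}(\xi p-\tau r)\\&\ge\hat\tau\,(f-\psi(\xi,\tau))\ \ge\ f-\psi(\xi,\tau).\end{aligned}$$

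At $t=\lambda$, Lemma 2.1 bounds the left-hand side by $4\rho\lambda^2\gamma_1\le16\rho K\lambda^2a$. Moreover, (12) gives $0\le\ell(\xi(\lambda))\le\ell(a)-6$. Hence, by Lemma 3.2,

$$f(\lambda)\le(\ell(a)-5)(1+4\lambda)\lambda a+16\rho K\lambda^2a .$$

On the other hand, $f$ is affine and $f(0)\ge0$, so the same lemma yields

$$f(\lambda)\ge\lambda f(1)\ge(\ell(a)-4)\lambda a .$$

Combining the two bounds and using $\ell(a)\le N$, we obtain

$$1\le4\lambda N+16\rho K\lambda\le50N^{-11}.$$

This is false, since $N\ge4$. □

We arrive at the main result.

**Theorem 4.1.** *Let $k\ge2$ and $N=2^k$. In $LP(k,q)$, every sequence of $(q,\rho)$-steps from a pair with gap at least $N^{2N-2}$ to a pair with gap at most $1$ has at least*

$$\frac{(N-1)\log N}{12\log N+\log(\rho(q+1))}$$

*steps. In particular, in $LP(k,1)$ at least $2^{n/44}/20=\Omega(L/\log L)$ rank-one steps are needed to reach a gap of at most $1$ from the central pair with gap $N^{2N-2}$.*

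**Proof:**

Replace the gap of each iterate by the nearest number in $[1,N^{2N-2}]$. If two consecutive values differ, then the segment of that step contains pairs with exactly these gaps. By Lemmas 2.1 and 4.1, the value decreases by a factor of less than $\lambda^{-2}$. Taking logarithms gives the first claim. For $q=\rho=1$ we have $\log2\le\frac12\log N$, so the bound is at least $(N-1)/12.5\ge N/20$. □

Since $n\le22(q+1)k$, the bound is exponential in $n$ for fixed $q$ and $\rho$. The construction also gives a bound in terms of the accuracy.

**Corollary 4.1.** *Let $k\ge2$, $N=2^k$ and $\epsilon=\frac12N^{2-2N}$, and let $n$ be any multiple of $44k$. There is a linear program in $n$ variables with a central pair from which*

$$\Omega\!\left(\frac{n\log(1/\epsilon)}{(\log\log(1/\epsilon))^2}\right)$$

*rank-one steps are needed to reduce the gap to $\epsilon$ times its initial value.*

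**Proof:**

Take the direct sum of $n/(44k)$ copies of $LP(k,1)$, each started at its central pair with gap $N^{2N-2}$. A rank-one step affects only one summand. At the end, at least half of the summands have gap at most $1$. By Theorem 4.1, this takes $\Omega(nN/k)$ steps. Finally, $\log(1/\epsilon)=\Theta(kN)$ and $\log\log(1/\epsilon)=\Theta(k)$. □

## 5. A short walk with one rescaling

We return to an arbitrary pair (P), (D). Let $\bar d$ be a starting vector with $\bar v:=v_{\bar d}>0$, let $(\bar x,\bar s)$ be its pair, and put

$$\Gamma:=\frac{\|\bar v\|^2}{\min_i\bar v_i^2}\ \ge\ n .$$

For a central pair, $\Gamma=n$. By scaling the variables and the vector $b$, we may assume that

$$\bar s=e,\qquad\bar x\ge e,\qquad e^{\mathrm T}\bar x=\Gamma .$$

This multiplies every $d$ by a fixed positive vector and every gap by a fixed number, so it preserves rank-one steps and rescalings. By (1), each feasible pair now satisfies

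$$e^{\mathrm T}x+\bar x^{\mathrm T}s=x^{\mathrm T}s+\Gamma. \tag{13}$$

It is convenient to work with the *weight* $w=d^2$.

The construction rests on a simple observation. The equation $x_i/s_i=x_i'/s_i'$ can be written as $x_is_i'=x_i's_i$. Thus, in a rank-one step, the crossed pairs $(x,s')$ and $(x',s)$ have the same products in all components but one. Given either crossed pair, the map $Z$ supplies the other. If we prescribe $s$ at one end of a chain of steps and $x$ at the other end, the whole chain becomes a fixed point problem.

**Lemma 5.1.** *Let $0<\theta\le1$. There are feasible pairs $(x^j,s^j)$ and weights $w^j>0$ with $x^j=w^js^j$, $j=0,\ldots,n+1$, such that $s^0=e$, $x^{n+1}=\bar x$, and*

$$x^{j-1}s^j=x^js^{j-1}+\frac{e_j}{n}\quad(j=1,\ldots,n),\qquad x^ns^{n+1}=\theta^2x^{n+1}s^n. \tag{14}$$

*Moreover,*

$$e^{\mathrm T}x^0\le3\Gamma,\qquad x^0\ge\frac{e}{121\,n\Gamma^2},\qquad\bar x^{\mathrm T}s^n\le11\Gamma .$$

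**Proof:**

We first solve a perturbed system. Fix $0<\eta\le1/(n(n+1))$ and put

$$\theta_j=1,\quad\delta^j=e_j/n+\eta e\quad(1\le j\le n),\qquad\theta_{n+1}=\theta^2,\quad\delta^{n+1}=\eta e .$$

Then $e^{\mathrm T}\delta^j\le2/n$ for each $j$, and $\sum_je^{\mathrm T}\delta^j\le2$.

For $R>0$, let $\mathcal F_R$ be the set of feasible pairs with gap at most $R$. It is nonempty and convex, and it is compact by (13). Write a point of $\mathcal F_R^{\,n+1}$ as a list of crossed pairs $(x^{j-1},s^j)$, $j=1,\ldots,n+1$, and complete the list by $s^0=e$ and $x^{n+1}=\bar x$. Define

$$\nu^j:=\theta_jx^js^{j-1}+\delta^j>0,\qquad\kappa_j:=\min\{1,\ R/e^{\mathrm T}\nu^j\}.$$

Sending the list to $(Z(\kappa_j\nu^j))_{j=1}^{n+1}$ defines a continuous map of $\mathcal F_R^{\,n+1}$ into itself. By Brouwer's theorem it has a fixed point. There all $x^j$ and $s^j$ are positive, and $x^{j-1}s^j=\kappa_j\nu^j$.

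We next bound the fixed point independently of $R$. Let $\Delta^j:=x^js^{j-1}-x^{j-1}s^j$, so that $\Delta^j\ge-\delta^j$. Writing each gap as $c^{\mathrm T}x-b^{\mathrm T}y$, we get the telescoping sum

$$\sum_{j=1}^{n+1}e^{\mathrm T}\Delta^j=\Gamma-(x^0)^{\mathrm T}s^{n+1}.$$

Consequently $\sum_j\|\Delta^j\|_1\le\Gamma+4$ and $(x^0)^{\mathrm T}s^{n+1}\le\Gamma+2\le2\Gamma$. Applying (13) to the pair $(x^0,s^{n+1})$ gives

$$e^{\mathrm T}x^0+\bar x^{\mathrm T}s^{n+1}\le3\Gamma. \tag{15}$$

Let $v^j:=\sqrt{x^js^j}$. Then $\|v^0\|^2=e^{\mathrm T}x^0\le3\Gamma$, and (1) yields

$$\|v^j-v^{j-1}\|^2=\left\|\sqrt{x^js^{j-1}}-\sqrt{x^{j-1}s^j}\right\|^2\le\|\Delta^j\|_1. \tag{16}$$

Hence all $\|v^j\|$ are bounded in terms of $n$ and $\Gamma$. By (1), we also have $e^{\mathrm T}\nu^j\le\|v^j\|^2+\|v^{j-1}\|^2+2$. Taking $R$ large enough therefore ensures that $\kappa_j=1$ for all $j$.

Now $\Delta^j=-\delta^j$ for $1\le j\le n$. From (16) and (13) we obtain

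$$\|v^j\|\le\sqrt{3\Gamma}+\sqrt{2n}\le\sqrt{10\Gamma},\qquad\bar x^{\mathrm T}s^j\le11\Gamma\qquad(0\le j\le n).$$

In particular $s^j\le11\Gamma e$. Put $w^j:=x^j/s^j$. Dividing $x^{j-1}s^j=\nu^j$ by $s^{j-1}s^j$ gives

$$w^{j-1}=\theta_jw^j+\frac{\delta^j}{s^{j-1}s^j}.$$

Together with (15), this shows that

$$3\Gamma e\ge x^0=w^0\ge w^1\ge\cdots\ge w^n\ge\theta^2w^{n+1}\ge\frac{\theta^2}{3\Gamma}\,e,$$

and that $x^0_j\ge w_j^{j-1}\ge1/(121\,n\Gamma^2)$ for $j=1,\ldots,n$.

None of these bounds depends on $\eta$. Let $\eta\to0$ along a sequence on which all $s^j$ and $w^j$ converge. The limiting weights are positive, and the limit has all the stated properties. □

The bounds on $x^0$ do not depend on $\theta$. For this reason the beginning of the chain can be reached by short steps.

**Lemma 5.2.** *The weight $w^0=x^0$ can be reached from the initial weight $\bar x$ in $O(n\Gamma\log\Gamma)$ rank-one steps.*

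**Proof:**

Let $x(t):=t\bar x+(1-t)x^0$ and $t_*:=1/(121\,n\Gamma^2)$. For $0\le t\le1$, the pair $(x(t),e)$ is feasible and has weight $x(t)\ge\max\{t,t_*\}e$.

Let $0\le t'<t\le1$, put $\omega:=\max\{t',t_*\}$, and suppose that $t-t'\le\omega/(8\Gamma)$. Change the weight from $x(t)$ to $x(t')$ one component at a time. Every intermediate weight $w$ satisfies

$$w\ge\omega e,\qquad\|w-x(t)\|\le(t-t')\|\bar x-x^0\|\le4\Gamma(t-t')\le\omega/2 .$$

Let $(ws,s)$ be its pair. By (1), $(s-e)^{\mathrm T}(ws-x(t))=0$. Therefore

$$\omega\|s-e\|^2\le(s-e)^{\mathrm T}\big(w(s-e)\big)=(s-e)^{\mathrm T}(x(t)-w)\le\frac\omega2\,\|s-e\| .$$

Thus $s\ge e/2$, and $w$ is feasible.

The interval $[0,1]$ can be divided into $O(\Gamma\log(1/t_*))=O(\Gamma\log\Gamma)$ such intervals $[t',t]$. Each takes at most $n$ steps. □

Combining the two lemmas gives our second result.

**Theorem 5.1.** *Let $v_{\bar d}>0$ and $\epsilon>0$. There is a sequence of $O(n\Gamma\log\Gamma)$ rank-one steps, possibly through boundary pairs, from $\bar d$ to a vector $d$ such that*

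*(a) $c^{\mathrm T}x_d$ is within $\epsilon$ of the optimal value, and*

*(b) one rescaling of $d$ gives an interior pair with gap at most $\epsilon$.*

*The implied constant is absolute. From a central pair, the number of steps is $O(n^2\log n)$.*

**Proof:**

Take the chain of Lemma 5.1 and go to $w^0$ by Lemma 5.2.

If the current pair has $s_i=0$, then also $x_i=0$. The equation $x=ws$ then stays valid under any change of $w_i$. By uniqueness, such a change leaves the pair where it is, and so it is a rank-one step.

For $1\le j\le n$ and $i\ne j$, equation (14) states that

$$(w_i^{j-1}-w_i^j)\,s_i^{j-1}s_i^j=0 .$$

We pass from $w^{j-1}$ to $w^j$ as follows. First replace the components $i\ne j$ with $s_i^{j-1}=0$, which does not move the pair. Then replace component $j$. The resulting weight differs from $w^j$ only where $s_i^j=0$, so its pair is the feasible pair $(x^j,s^j)$. Finally replace the remaining components, which again does not move the pair. In this way we reach $w^n$ in at most $n^2$ steps.

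Since $s^{n+1}=\bar x/w^{n+1}>0$, the last equation in (14) shows that $w^n$ and $\theta^2w^{n+1}$ differ only where $s_i^n=0$. At most $n$ further steps lead to the weight $d^2=\theta^2w^{n+1}$, whose pair is still $(x^n,s^n)$. By weak duality, $c^{\mathrm T}x^n$ exceeds the optimal value by at most

$$(x^n)^{\mathrm T}s^{n+1}=\theta^2\bar x^{\mathrm T}s^n\le11\theta^2\Gamma .$$

Now rescale to the weight $\theta w^{n+1}$. The pair

$$(x,s)=\frac1{1+\theta}\,(x^n,s^{n+1})+\frac\theta{1+\theta}\,(\bar x,s^n)$$

is feasible and positive. Since $w^{n+1}s^{n+1}=\bar x$ and $\theta^2w^{n+1}s^n=x^n$, it satisfies $x=\theta w^{n+1}s$. It is therefore the pair of the new weight. Its gap is

$$\frac{\theta^2+\theta}{1+\theta}\,\bar x^{\mathrm T}s^n\le11\theta\Gamma .$$

Both claims follow by taking $\theta$ small enough. The bound on the number of steps does not depend on $\theta$. □

## 6. Concluding remarks

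A rank-one step resembles a simplex pivot in cost, but shortest paths behave differently. Edge paths of quasi-polynomial length always exist, whereas closing the duality gap by feasible rank-one steps can take exponentially long, even from a central pair. The difficulty lies in making both objectives nearly optimal at once. By Theorem 5.1 and primal-dual symmetry, either one alone can be brought arbitrarily close to the optimal value in $O(n^2\log n)$ steps from a central pair, if boundary pairs are admitted.

As in [1], our lower bound concerns the gap of the iterates. It does not exclude a separate procedure that finds an optimal solution while the gap is still large.

We do not know whether, from a central pair and without rescaling, the number of rank-one steps needed to reach an arbitrarily small gap is bounded by a function of $n$ alone. We also do not know whether the walk of Theorem 5.1 can be kept strictly interior, or whether it can be computed efficiently.
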